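# A Short Proof of Finite-Time Convergence for Discrimination Networks

Claude

*Autonomous unpublished manuscript*

**Abstract:** Jain and Wysotzki showed that their discrimination network for maximum selection halts in finite time and, until then, exhibits ($P_1$) intensity normalization, ($P_2$) contrast enhancement, and ($P_3$) evidential response. We give a short, self-contained proof. It rests on an all-or-none law: at any state, either every unit fires or no unit does. The network equations always admit total silence, so we adopt the convention that the network fires whenever it can, which yields the trajectory of the original analysis. The proof covers inputs that are not all equal and have a positive sum after one maximum is removed. If that sum is not positive, the network never moves. The same argument bounds the error of the response of every above-average unit by $O((\ln n)/n)$ times the largest input, where $n$ is the number of units.

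**Keywords:** all-or-none law, distributed redundancy, evidential response, finite-time convergence, maximum selection, winner-take-all networks.

## 1 Introduction

A *winner-take-all* (WTA) network finds the largest of several inputs by letting the units that hold them inhibit one another (Feldman & Ballard, 1982). The standard example is MAXNET (Lippmann, 1987), for which Sum & Tam (1996) derived the complete solution and the exact response time. Jain & Wysotzki (2001) used a closed-form solution to relate an inhibitory network to a canonical measure of discrimination. This led to the *discrimination network* of Jain & Wysotzki (2004), in which the winner's final activation estimates how far the largest input lies above the average.

The main theorem of the latter paper is its Proposition 4.1. It says that the network reaches an equilibrium in finite time and has three properties on the way: ($P_1$) intensity normalization, ($P_2$) contrast enhancement, and ($P_3$) evidential response. We know of no proof other than the original one. That proof diagonalizes an associated linear system and shows that it preserves order. It then computes the minimum of each above-average trace, orders these minima in time, and takes their limits factor by factor. Finally it shows that the nonlinear network halts, treating separately the winner, the units with nonnegative activation, and the units with negative activation.

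Our aim is a simpler proof. We use two observations.

1. *The units cannot split into a firing group and a silent group.* This holds at every state, whatever the signs or the order of the activations. It gives the linear phase and the permanent halt together, and it replaces the three cases.
2. *The values of the minima are not needed.* The winner has the largest error among the above-average units, and its minimum is at most the value of its linear trace at any chosen time. One substitution therefore bounds all the errors and gives a rate as well as a limit.

We keep two ideas from Jain & Wysotzki (2004). One is the standard splitting of a state into its mean and its deviations, which they express through eigenspaces. The other, from the last of their three cases, is that nonpositive outputs cannot lower an activation. We assume none of their results.

Section 2 defines the network. Section 3 recovers the results on the linear model with self-decay and external input, which our proof of the main theorem does not need. Section 4 states the main theorem, and Section 5 concludes. The entire proof of the main theorem is in Appendix B.

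**Notation:** The mean of $\boldsymbol x\in\mathbb R^n$ is $\bar x=\frac1n\sum_i x_i$. The initial activation is $\boldsymbol x_0=(x_{01},\dots,x_{0n})$, and $\delta_i=x_{0i}-\bar x_0$ is the *canonical measure* of the evidence for unit $i$. Unit $i$ is *dominating* if $\delta_i>0$. Note that $\sum_i\delta_i=0$.

## 2 The discrimination network

Let $n\ge2$ and $w>0$. The activations $x_i$ and the outputs $y_i$ obey

$$\dot x_i=-w\sum_{j\ne i}y_j, \tag{1}$$

$$y_i=\begin{cases}x_i&\text{if }\dot x_i<0,\\ 0&\text{if }\dot x_i\ge0.\end{cases} \tag{2}$$

Unit $i$ *fires* if $\dot x_i<0$ and is *silent* otherwise. Trajectories are continuous and piecewise $C^1$. At a switching time, the dot denotes the right derivative.

These equations are implicit, and $\boldsymbol y=\dot{\boldsymbol x}=\boldsymbol 0$ solves them at every state. A convention is therefore needed to make the network start. Jain and Wysotzki let all units fire until the first trace reaches its minimum. We require instead that *the whole network is silent only when (1)–(2) have no other solution at the current state.* The proof will show that both conventions give the same trajectory.

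## 3 The linear model with decay and input

Jain and Wysotzki also study the linear system

$$\dot\xi_i=-d\,\xi_i-w\sum_{j\ne i}\xi_j+I_i,\qquad \boldsymbol\xi(0)=\boldsymbol x_0, \tag{3}$$

with self-decay $0\le d<w$ and constant input $\boldsymbol I$. Readers interested only in the main theorem may go directly to Section 4.

### 3.1 The solution

Put $a=w-d$, $b=(n-1)w+d$, and

$$p_i=a\delta_i+I_i-\bar I,\qquad z=b\bar x_0-\bar I,\qquad g(t)=\frac{e^{at}-1}{a}.$$

Averaging (3) gives $\dot{\bar\xi}=-b\bar\xi+\bar I$. The deviation $u_i=\xi_i-\bar\xi$ then satisfies $\dot u_i=au_i+I_i-\bar I$. Solving these two scalar equations gives

$$\xi_i(t)=\delta_i+p_i\,g(t)+\bar\xi(t),\qquad \bar\xi(t)=\frac{\bar I+ze^{-bt}}{b}. \tag{4}$$

### 3.2 Properties ($P_1$)–($P_3$)

**Proposition 3.1** *For $0\le d<w$, the solution of (3) has the following properties.*

*($P_1$) The sum $\sum_i\xi_i(t)$ tends to $n\bar I/b$ as $t\to\infty$.*

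*($P_2$) If $x_{0i}>x_{0j}$ and $I_i\ge I_j$, then $\xi_i-\xi_j$ is positive and strictly increasing for $t\ge0$. If $\boldsymbol I=\alpha\boldsymbol x_0$, all ratios of differences are constant wherever they are defined.*

*($P_3$) Let $\delta_i>0$, $I_i\ge\bar I\ge0$, and $z>0$. Then $\xi_i(t)>\delta_i$ for $t\ge0$, and $\xi_i$ has its unique minimum on $\mathbb R$ at*

$$t_i=\frac1{nw}\ln\frac z{p_i},\qquad\text{with}\qquad \xi_i(t_i)=\delta_i+p_i\,g(t_i)+\frac{\bar I+p_ie^{at_i}}b. \tag{5}$$

*For two such units with $x_{0i}>x_{0j}$ and $I_i\ge I_j$, we have $t_i<t_j$. If $n\to\infty$ with $w,d,x_{0i},\bar x_0,I_i,\bar I$ fixed, then $t_i\to0$ and $\xi_i(t_i)\to\delta_i$.*

**Proof:** Appendix A. □

Two details differ from Jain & Wysotzki (2004). Their Proposition 3.2 states the limit in ($P_1$) as $-\bar I/b$, although their calculation also gives $n\bar I/b$. Their Corollary 3.2 bounds the minimum below by $\delta_i$, which can fail when $t_i<0$. For example, take $n=2$, $d=0$, $\boldsymbol I=\boldsymbol 0$, and $0<4\bar x_0<\delta_1$. The minimum is then $2\sqrt{\delta_1\bar x_0}<\delta_1$, and the inequality persists for small equal positive inputs.

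## 4 Analysis of the nonlinear network

We begin with the firing patterns that the equations permit.

**Lemma 4.1 (All-or-none law)** *In any solution of (1)–(2) at a state $\boldsymbol x$, either all units are silent and $\dot{\boldsymbol x}=\boldsymbol 0$, or all units fire. A solution of the second kind exists if and only if*

$$\sum_{j\ne i}x_j>0\quad\text{for every }i. \tag{6}$$

**Proof:** Appendix B. □

Thus the network moves linearly while (6) holds and stops when (6) fails. This gives the main theorem.

**Theorem 4.1** *Let $x_{01}\ge\dots\ge x_{0n}$ be not all equal, and adopt the convention of Section 2. If $x_{02}+\dots+x_{0n}\le0$, the network never moves. Otherwise it has a unique trajectory, along which all units fire until the time*

$$T=\frac1{nw}\ln\frac{(n-1)\bar x_0}{\delta_1}>0, \tag{7}$$

*and which is constant from $T$ on. In this case, the units whose velocity tends to zero as $t\uparrow T$ are exactly those with maximal initial activation, and the following hold on $[0,T]$.*

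*($P_1$) The total intensity decays exponentially: $\sum_i x_i(t)=n\bar x_0\,e^{-(n-1)wt}>0$.*

*($P_2$) Contrasts grow and keep their proportions: $x_i(t)-x_j(t)=(x_{0i}-x_{0j})\,e^{wt}$.*

*($P_3$) For each dominating unit $i$, the error $x_i(t)-\delta_i$ is positive and strictly decreasing. Hence $x_i(T)$ is the best approximation of $\delta_i$ that the unit ever attains. Moreover,*

$$0<x_i(T)-\delta_i\le\delta_1\bigl(n^{1/(n-1)}-1\bigr)+\frac{\bar x_0}{n}. \tag{8}$$

**Proof:** Appendix B. □

This contains Proposition 4.1 of Jain & Wysotzki (2004), with $T$ equal to their $t_*^1$, and it also allows ties. The condition $x_{02}+\dots+x_{0n}>0$ holds for all positive inputs. It says exactly that their interval $[0,t_*^1]$ exists and has positive length. As in their Section 4, ($P_1$) means decay of the intensity until the halt. The final intensity does depend on the input.

Both $\delta_1$ and $\bar x_0$ lie in $(0,x_{01})$, so the bound (8) is $O(x_{01}(\ln n)/n)$ with an absolute constant. For bounded inputs, the responses therefore become exact as $n\to\infty$. In their seven-unit example $\boldsymbol x_0=(0.7,0.6,\dots,0.1)$, the winner's error is about $0.171$ and the bound is about $0.172$.

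**Distributed redundancy:** Since (8) is uniform in the inputs, it applies directly to noisy copies. Fix $w$ and $\boldsymbol x_0$, and replace each unit by $k$ copies, each perturbed by at most $\varepsilon\ge0$. Suppose that $\bar x_0>\varepsilon$ and $\delta_i>2\varepsilon$.

The mean changes by at most $\varepsilon$ and each deviation by at most $2\varepsilon$. Hence the copies of unit $i$ dominate, and the new mean and largest deviation stay in a fixed compact subset of $(0,\infty)$. For large $k$, formulas (7) and (8) therefore apply to the network of $kn$ units. It halts in time $O((\ln k)/k)$, with every copy of unit $i$ within $2\varepsilon+O((\ln k)/k)$ of $\delta_i$.

## 5 Conclusion

Each unit of a discrimination network has its own switch, but the equations force all switches to act together. A network that starts to move therefore follows a single linear trajectory, and stops when the activations of the winner's competitors sum to zero. Summing the traces gives ($P_1$), subtracting them gives ($P_2$), and evaluating the winner's trace at one time gives the accuracy in ($P_3$).

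## A Proof for Section 3

**Proof of Proposition 3.1:**
The formula for $\bar\xi$ in (4) gives ($P_1$). Property ($P_2$) follows from

$$\xi_i-\xi_j=(x_{0i}-x_{0j})\,e^{at}+(I_i-I_j)\,g(t).$$

Under the assumptions of ($P_3$), both $p_i$ and $\bar\xi$ are positive, so (4) gives $\xi_i(t)>\delta_i$ for $t\ge0$. The derivative $\dot\xi_i=p_ie^{at}-ze^{-bt}$ is strictly increasing, and it vanishes at $t_i$ because $a+b=nw$. Substituting $ze^{-bt_i}=p_ie^{at_i}$ in (4) gives (5). A larger $p_i$ gives a smaller $t_i$, which proves the ordering. As $n\to\infty$, the numbers $a$ and $p_i$ stay fixed while $b$ and $z$ grow linearly. Thus $t_i\to0$, and (5) gives $\xi_i(t_i)\to\delta_i$. □

## B Proofs for Section 4

**Proof of Lemma 4.1:**
Put $Y=\sum_jy_j$. By (1), unit $i$ fires exactly when $y_i<Y$. Suppose some unit is silent. Its output is $0$, so $Y\le0$. Any firing unit then has $y_j<Y\le0$, so no output is positive. By (1), no unit fires, and hence $\boldsymbol y=\dot{\boldsymbol x}=\boldsymbol 0$.

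If all units fire, then $\boldsymbol y=\boldsymbol x$. By (1), these outputs make all velocities negative exactly when (6) holds. □

**Proof of Theorem 4.1:**
*Convergence.* Put $r=x_2+\dots+x_n$. By Lemma 4.1, no activation ever increases. So once $r\le0$, condition (6) fails forever and the state is constant. This settles the case $r(0)\le0$.

Now let $r(0)=(n-1)\bar x_0-\delta_1>0$. Since $\delta_1>0$, we have $\bar x_0>0$ and $T>0$. With all units firing, (1) is the linear system $\dot\xi_i=w\xi_i-nw\bar\xi$. Its mean decays at rate $(n-1)w$, and the deviations from the mean grow at rate $w$. Its unique solution starting at $\boldsymbol x_0$ is therefore

$$\xi_i(t)=\delta_i\,e^{wt}+\bar x_0\,e^{-(n-1)wt}. \tag{9}$$

The coordinate $\xi_1$ stays largest, so along this solution the smallest of the sums in (6) is

$$\sum_{j\ge2}\xi_j(t)=(n-1)\bar x_0\,e^{-(n-1)wt}-\delta_1e^{wt}=-\frac{\dot\xi_1(t)}{w}. \tag{10}$$

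This is positive before $T$, zero at $T$, and negative after $T$. On the open set defined by (6), Lemma 4.1 and the convention force all units to fire. The network thus follows (9) up to $T$, where $r=0$ and it stops for good. Hence $\boldsymbol x(t)=\boldsymbol\xi(\min\{t,T\})$ is its unique trajectory.

By (10), $T$ is also the global minimizer of $\xi_1$. Since $\dot\xi_1(T)=0$, formula (9) gives $\dot\xi_i(T)=w(x_{0i}-x_{01})e^{wT}$. This vanishes exactly for the units with maximal initial activation.

*Properties.* Summing (9) over $i$ gives ($P_1$), and taking differences gives ($P_2$). For a dominating unit and $t\ge0$, the error

$$\xi_i(t)-\delta_i=\delta_i\,(e^{wt}-1)+\bar x_0\,e^{-(n-1)wt}$$

is positive and is at most the error of unit 1. It strictly decreases on $[0,T]$, because unit $i$ fires before $T$. Since $T$ minimizes $\xi_1$,

$$x_i(T)-\delta_i\le\xi_1(T)-\delta_1\le\xi_1(s)-\delta_1\qquad\text{for every }s.$$

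Taking $s=\dfrac{\ln n}{(n-1)w}$ gives (8). □
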